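\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimality of a Matching under Signed Complementarities\\ Is Undecidable with Two Continuous Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Becker (1973) shows that, with scalar types, the sign of the complementarity tells us exactly which matchings can be optimal. Safak (2020) seeks such a description for agents with several attributes. This paper shows that no effective description exists. Let each side have two attributes, each of which strictly complements its counterpart and does not interact with the other. No algorithm decides whether a given matching is optimal for some continuous output function of this kind. This holds even for piecewise polynomial diffeomorphisms of a square that have rational coefficients, any prescribed finite order of smoothness, and a Jacobian arbitrarily close to the identity. Consequently, no finite polynomial condition on matched couples characterizes these optimal matchings. In finite markets, the corresponding question is EXPTIME-complete when firms have two attributes and the number of worker attributes and the sign pattern are part of the input. It can be answered in polynomial time when firms have one attribute or when both numbers of attributes are fixed.
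\end{abstract}

\section*{Introduction}

Becker (1973) studies a planner who pairs agents with scalar types so as to maximize total output. His theorem can be read as a test: a matching is optimal for some strictly supermodular output function if and only if no two couples are ranked in opposite ways on the two sides. The test is exact, and it requires no knowledge of the output function beyond one sign.

Safak (2020) asks what becomes of this result when agents have several attributes. He fixes the sign of the complementarity between each firm attribute and each worker attribute, and proposes three sorting patterns. Global sorting is sufficient for optimality but may be infeasible. Within-group sorting and weak sorting are necessary, but his examples show that they are not sufficient. The question left open is whether some finer pattern describes exactly the matchings that are optimal for some output function with the given signs. I call these matchings \emph{rationalizable}.

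Consider the labor market that serves as his leading example. Firms and workers have a cognitive and a social skill. Cognitive skills are complements, social skills are complements, and there is no other interaction. Let firms be uniformly distributed on a square, and let firm $x$ hire worker $T(x)$, where $T$ is a diffeomorphism that preserves each side. The derivatives $\partial T_1/\partial x_2$ and $\partial T_2/\partial x_1$ are the \emph{cross effects} of the matching. When they do not vanish inside the square, there is a simple answer: $T$ is rationalizable if and only if they have the same sign (Proposition \ref{prop:nofold}).

The main result, Theorem \ref{thm:main}, is that the question becomes undecidable once the cross effects may change sign. From any Turing machine I construct an explicit matching that is rationalizable if and only if the machine never halts. The matching satisfies weak sorting, its two cross effects agree in sign at every point, and it is as close as we like to perfect positive sorting in both skills. It follows that no finite polynomial condition on couples can close the gap between Safak's necessary and sufficient conditions (Corollary \ref{cor:fo}).

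The reason is as follows. Wherever the planner trades cognitive mismatch against social mismatch, optimality equates the amount of cognitive complementarity in one region with the amount of social complementarity in another. If the cross effects change sign, the same region takes part in several of these equations. The equations then form chains, and a chain can carry out an arbitrary computation. When a chain leads from a region to a smaller region inside it, the complementarity must vanish on the difference.

In a finite market the question is a linear program, but the program involves all combinations of observed attribute levels, including those that no agent has. Theorem \ref{thm:finite} shows that there is no polynomial-time substitute. With two firm attributes and arbitrarily many binary worker attributes, the problem is EXPTIME-complete. This lower bound rests on no unproved hypothesis.

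\section*{Earlier Work on Sorting and Its Testable Content}

Most work on multidimensional matching starts from a given output function. Lindenlaub (2017) studies the two-skill model above and shows that the Jacobian of a smooth optimal matching has positive principal minors. Chiappori et al.\ (2016) study uniqueness, purity and local structure, and Boerma et al.\ (2025) develop comparative statics. Equation (\ref{eq:balance}) below is the familiar integrability condition of this literature. Here it is solved for the technology, given the matching.

On the inverse question, Galichon and Salani\'e (2010) test optimality within a finite-dimensional family of output functions. Echenique et al.\ (2013) characterize rationalizable aggregate matchings when the surplus is unrestricted, and Chambers and Echenique (2009) study the ordinal content of supermodularity. Lemma \ref{lem:finite} uses the duality between supermodular functions and transfers found in Meyer and Strulovici (2013) and Safak (2020). I am not aware of an earlier undecidability or EXPTIME-hardness result for the rationalizability of matchings.

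The proofs borrow three ideas. The first is the representation of a Turing machine by piecewise affine maps of the plane (Moore, 1990; Koiran et al., 1994). The second is the succinct version, in the sense of Papadimitriou and Yannakakis (1986), of the path systems of Cook (1974). The third is that second-order inequalities can propagate through exponentially many points of a cube. Seshadhri and Vondr\'ak (2014) show this for submodular functions; see also Bhaskar and Kumar (2018). In those papers the values of the function are data, whereas here only the matching is observed.

\section{The Matching Model with Signed Complementarities}

Firms have types $x\in\R^K$ and workers have types $y\in\R^L$. A \emph{matching} is a compactly supported probability distribution $M$ of couples $(x,y)$. It is \emph{optimal} for an output function $Q$ if it maximizes $\int Q\,dM$ among all matchings with the same distributions of firms and of workers. Let $P$ and $N$ be disjoint subsets of $\{1,\dots,K\}\times\{1,\dots,L\}$.

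\begin{defn}[Safak, 2020]
A function $Q:\R^K\times\R^L\to\R$ is \emph{$P,N$ modular} if, with all other arguments fixed, it is supermodular in $(x_i,y_j)$ for $(i,j)\in P$, submodular for $(i,j)\in N$, and modular for all other pairs. It is \emph{strictly} $P,N$ modular if the inequalities for $P$ and $N$ are strict. The two classes are denoted by $\C(P,N)$ and $\C_+(P,N)$.
\end{defn}

Safak also requires $Q>0$. This makes no difference, because the output functions in the two theorems can be taken bounded and a constant can be added.

\begin{defn}
A matching is \emph{rationalizable} if it is optimal for some continuous $Q\in\C_+(P,N)$.
\end{defn}

Strictness is needed for the question to have content, since every matching is optimal for a constant $Q$. Two more notions come from Safak (2020). A matching $M$ is \emph{undominated} if no matching with the same marginals yields at least as much output for every $Q\in\C(P,N)$ and more for some. It satisfies \emph{weak sorting} if its support contains no two couples for which $(x_i-x_i')(y_j-y_j')$ is nonpositive on $P$, nonnegative on $N$, and nonzero for some pair in $P\cup N$.

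\section{Sorting with a Continuum of Types}

Throughout this section, $K=L=2$, $P=\{(1,1),(2,2)\}$ and $N=\emptyset$. Adding a function of $x$ and a function of $y$ to $Q$ does not affect optimality, so we may assume that $Q$ vanishes when $x=0$ or $y=0$. The two modularity conditions then give
\[
Q(x,y)=Q(x_1,0,y_1,0)+Q(0,x_2,0,y_2)=:Q_1(x_1,y_1)+Q_2(x_2,y_2).
\]
If $Q\in\C_+(P,N)$ is continuous, the cross differences of $Q_i$ over rectangles define a locally finite measure $\omega_i$ on the $(x_i,y_i)$ plane. I call it the $i$th \emph{complementarity measure}. It is positive on every nonempty open set.

\begin{defn}
A \emph{regular matching} is a $C^1$ diffeomorphism $T$ of a square $\Omega=[0,n]^2$ that maps each side onto itself. It is identified with the distribution of $(x,T(x))$ for $x$ uniform on $\Omega$. Write $\pi_i(x)=(x_i,T_i(x))$.
\end{defn}

\begin{lem}[Balance]\label{lem:balance}
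Let $T$ be a regular matching.

\noindent\textbf{(a)} Suppose that $T$ is optimal for a continuous $Q\in\C_+(P,N)$. Let $\Omega'\subset\Omega$ be an open rectangle on which neither $\partial_2T_1$ nor $\partial_1T_2$ vanishes. Then they have the same sign there, and $\omega_1(\pi_1E)=\omega_2(\pi_2E)$ for every Borel set $E\subset\Omega'$.

\noindent\textbf{(b)} Let $q_1,q_2:\R^2\to[0,\infty)$ be continuous, integrable and positive on dense sets. If
\begin{equation}\label{eq:balance}
q_1(\pi_1(x))\,\partial_2T_1(x)=q_2(\pi_2(x))\,\partial_1T_2(x)\qquad\text{for all }x\in\Omega,
\end{equation}
then $Q(x,y)=\sum_i\int_0^{x_i}\!\int_0^{y_i}q_i$ belongs to $\C_+(P,N)$, and $T$ is its unique optimal matching.
\end{lem}

\begin{prop}[Nonvanishing Cross Effects]\label{prop:nofold}
Suppose that neither cross effect of a regular matching vanishes anywhere in the interior of $\Omega$. Then the matching is rationalizable if and only if the two cross effects have the same sign.
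\end{prop}

Under this hypothesis the maps $\pi_i$ are one-to-one on the interior. The next family of matchings lets us prescribe how they overlap. Fix an integer $r\geq1$. Let $\theta$ be the polynomial with $\theta(0)=0$, $\theta(1)=1$ and $\theta'(\xi)$ proportional to $(\xi(1-\xi))^{r+1}$.

\begin{defn}
Let $A_{ij}$ $(0\le i<n,\ 0\le j\le n)$ and $B_{ij}$ $(0\le i\le n,\ 0\le j<n)$ be rational numbers in $[0,1]$. Put $a_{ij}=A_{i,j+1}-A_{ij}$ and $b_{ij}=B_{i+1,j}-B_{ij}$, and assume that $\operatorname{sign}a_{ij}=\operatorname{sign}b_{ij}$ for all $i,j<n$. For $\varepsilon>0$, the associated \emph{grid matching} is defined on cell $(i,j)$, where $x=(i+\xi,j+\zeta)$ and $\xi,\zeta\in[0,1]$, by
\[
T_1(x)=x_1+\varepsilon\theta'(\xi)\bigl(A_{ij}+a_{ij}\theta(\zeta)\bigr),\qquad
T_2(x)=x_2+\varepsilon\theta'(\zeta)\bigl(B_{ij}+b_{ij}\theta(\xi)\bigr).
\]
The cell is \emph{active} if $a_{ij}\neq0$.
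\end{defn}

\begin{lem}\label{lem:grid}
For each $\delta\in(0,1)$ there is a rational $\varepsilon>0$, depending only on $r$ and $\delta$, for which every grid matching is a regular matching of class $C^r$ with $\|DT-I\|\le\delta$. Each such matching satisfies weak sorting, and its cross effects have the same sign at every point.
\end{lem}

Fix such an $\varepsilon$. To column $i$ attach a region of the $(x_1,y_1)$ plane, and to row $j$ a region of the $(x_2,y_2)$ plane. These regions, called \emph{lenses}, are parametrized by $(s,t)\in(0,1)^2$:
\begin{align*}
\Phi_i(s,t)&=\bigl(i+\xi,\ i+\xi+\varepsilon\theta'(\xi)\,t\bigr), &&\text{where }\theta(\xi)=s,\\
\Psi_j(s,t)&=\bigl(j+\zeta,\ j+\zeta+\varepsilon\theta'(\zeta)\,s\bigr), &&\text{where }\theta(\zeta)=t.
\end{align*}
These charts are $C^\infty$ diffeomorphisms, and the lenses in each plane are disjoint. At the interior point of cell $(i,j)$ with $(\theta(\xi),\theta(\zeta))=(s,t)$,
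\begin{equation}\label{eq:glue}
\pi_1=\Phi_i(s,\ A_{ij}+a_{ij}t),\qquad \pi_2=\Psi_j(B_{ij}+b_{ij}s,\ t).
\end{equation}
Thus an active cell \emph{glues} a strip of its column lens to a strip of its row lens, by a map that is affine in the charts. By Lemma \ref{lem:balance}(a), every gluing must carry $\omega_1$ to $\omega_2$.

\begin{example}
Let $n=2$, $A_{0\cdot}=(0,1,0)$, $A_{1\cdot}=(1,0,1)$, $B_{\cdot0}=(0,1,0)$ and $B_{\cdot1}=(1,0,\tfrac12)$. Cells $(0,0)$, $(1,0)$ and $(0,1)$ glue whole lenses, so all four lenses must have the same mass. Cell $(1,1)$ glues the whole lens of column 1 to half of the lens of row 1. The other half would have no mass. This matching is therefore not rationalizable, although it has all the properties in Lemma \ref{lem:grid}.
\end{example}

In the example the contradiction appears after four gluings. In general it cannot be detected by any algorithm.

\begin{thm}[Undecidability]\label{thm:main}
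Fix $r\ge1$ and $\delta\in(0,1)$. There is an algorithm that converts any Turing machine $\mathcal T$ into a grid matching $T$ with the properties in Lemma \ref{lem:grid}, such that

\noindent\textbf{(a)} if $\mathcal T$ halts on the empty input, $T$ is not optimal for any continuous $Q\in\C_+(P,N)$;

\noindent\textbf{(b)} otherwise, $T$ is the unique optimal matching for some $Q\in\C_+(P,N)$ of class $C^\infty$.

\noindent Hence rationalizability of grid matchings is undecidable, and it remains so if output functions are required to be infinitely differentiable.
\end{thm}

A \emph{sorting condition} is a first-order sentence built from polynomial inequalities with rational coefficients and the predicate ``$(x,y)$ is in the support of the matching.'' It may quantify over any finite number of couples and real numbers. Global, within-group and weak sorting are sorting conditions. So is any polynomial inequality in $T$ and its derivatives.

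\begin{cor}\label{cor:fo}
No sorting condition is necessary and sufficient for a regular matching to be rationalizable. Moreover, no computable list of sufficient sorting conditions covers all rationalizable regular matchings.
\end{cor}

\begin{rem}\label{rem:bounded}
The smooth $Q$ in part (b) is strictly $P,N$ modular, but its cross-partial derivatives may vanish on a nowhere dense set. The same $T$ is also optimal for a continuous $Q$ whose complementarity measures have densities bounded above and away from zero. I do not settle the case in which both smoothness and everywhere positive cross-partial derivatives are required. The theorem concerns exact optimality and does not rule out approximate tests.
\end{rem}

\section{Sorting with Finitely Many Types}

Now let $K,L,P,N$ be part of the input, and let $M$ be given as a list of $n$ couples with rational types and weights.

\begin{lem}\label{lem:finite}
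A finitely supported matching is rationalizable if and only if it is undominated. This can be decided in time polynomial in $n^{K+L}$ and the input length. If $K=1$, it can be decided in polynomial time.
\end{lem}

\begin{thm}[Intractability]\label{thm:finite}
Deciding whether a finitely supported matching is rationalizable, or equivalently undominated, is EXPTIME-complete. This holds even if $K=2$, $N=\emptyset$ and all worker attributes are binary, with $L$ unrestricted. In particular, no polynomial-time algorithm solves the problem.
\end{thm}

The proof has two parts. Consider functions $R(x,c)$ on $\{1,\dots,m\}^2\times\{0,1\}^d$. Such a function has \emph{(strictly) increasing differences} if $R(x',\cdot)-R(x,\cdot)$ is (strictly) increasing whenever $x'\ge x$ and $x'\ne x$. Here ``increasing'' is meant weakly and refers to the coordinatewise order. A \emph{term} is an expression $R(x',c)-R(x,c)$ in which $x$ and $x'$ differ in exactly one coordinate. A \emph{form} is a sum of terms, listed with repetitions, that vanishes on functions of $x$ alone. A list of forms is

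\smallskip
\noindent\textbf{(a)} \emph{strictly solvable} if some $R$ with increasing differences makes every form negative;

\noindent\textbf{(b)} \emph{unsolvable} if no $R$ with strictly increasing differences makes every form nonpositive.

\smallskip
\noindent The numbers $m$ and $d$ are written in unary. The first part encodes a computation in a list of forms, and the second encodes the forms in a matching.

\begin{lem}\label{lem:forms}
For every language in EXPTIME, a polynomial-time algorithm maps its members to strictly solvable lists and its nonmembers to unsolvable lists.
\end{lem}

\begin{lem}\label{lem:market}
A polynomial-time algorithm maps each list of forms to a set $P$ and a finitely supported matching, with $K=2$, $N=\emptyset$ and binary worker attributes. The matching is rationalizable if the list is strictly solvable, and it is not rationalizable if the list is unsolvable.
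\end{lem}

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
\textbf{(a)} For continuous $Q$ and compactly supported marginals, the support of an optimal matching is cyclically monotone (Villani, 2009, Theorem 5.10). Thus, for all $x^0,\dots,x^l=x^0$ in $\Omega$,
\begin{equation}\label{eq:cycle}
\sum_{k<l}\bigl[Q(x^{k+1},T(x^k))-Q(x^k,T(x^k))\bigr]\le0 .
\end{equation}
Let $\sigma_1$ and $\sigma_2$ be the signs of $\partial_2T_1$ and $\partial_1T_2$ on $\Omega'$. Each $\pi_i$ maps $\Omega'$ homeomorphically onto an open set. Hence $\nu_i(E)=\omega_i(\pi_iE)$ is a finite measure on $\Omega'$, positive on nonempty open sets.

Let $E=[p,p']\times[h,h']\subset\Omega'$ have a boundary that is null for both $\nu_i$. Apply (\ref{eq:cycle}) to points running counterclockwise around the boundary, using the same partition on opposite sides. Only $Q_1$ contributes on the horizontal sides. The two steps over an interval $[p_k,p_{k+1}]$ contribute minus the signed $\omega_1$ measure of the rectangle over that interval that runs from height $T_1(p_k,h)$ to height $T_1(p_{k+1},h')$. As the mesh shrinks, the signed indicator of the union of these rectangles tends to $\sigma_1\one_{\pi_1E}$ outside $\pi_1(\partial E)$. By dominated convergence, the horizontal sides contribute $-\sigma_1\nu_1(E)$ in the limit. In the same way the vertical sides contribute $\sigma_2\nu_2(E)$.

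The clockwise cycle gives the opposite limits, so $\sigma_1\nu_1(E)=\sigma_2\nu_2(E)$. Therefore $\sigma_1=\sigma_2$. Only countably many horizontal or vertical lines have positive measure, so these rectangles determine the measures, and $\nu_1=\nu_2$.

\textbf{(b)} Each $q_i$ has a positive integral over every rectangle, so $Q\in\C_+(P,N)$. Put $V_i(x)=\partial_{x_i}Q_i(x_i,T_i(x))$. The derivatives $\partial_2V_1$ and $\partial_1V_2$ are continuous, and they are equal by (\ref{eq:balance}). Hence $V=\nabla u$ for some $u$ on $\Omega$.

Fix $y\in\Omega$ and let $x$ maximize $Q(\cdot,y)-u$ on $\Omega$. Suppose that $T_1(x)>y_1$. Then $x_1>0$, since $T_1$ vanishes on the left side. Choose $y^*\in(y_1,T_1(x))$, and $h>0$ so small that $T_1>y^*$ on the segment from $(x_1-h,x_2)$ to $x$. Then
\[
u(x)-u(x_1-h,x_2)\ \ge\ Q_1(x_1,y^*)-Q_1(x_1-h,y^*)\ >\ Q_1(x_1,y_1)-Q_1(x_1-h,y_1),
\]
which contradicts the choice of $x$. The cases $T_1(x)<y_1$ and $T_2(x)\ne y_2$ are symmetric. Hence $T(x)=y$. If $v(y)$ denotes the maximum, then $Q(x,y)\le u(x)+v(y)$ on $\Omega\times\Omega$, with equality exactly on the graph of $T$. Integration shows that $T$ is the unique optimal matching.
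\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nofold}]
Necessity is Lemma \ref{lem:balance}(a). For sufficiency, take countably many nonnegative continuous functions with compact support in the interior of $\Omega$, whose positivity sets cover the interior. Regard each as a density and push it forward by $\pi_1$ and $\pi_2$. These maps are diffeomorphisms of the interior onto open sets, with absolute Jacobians $|\partial_2T_1|$ and $|\partial_1T_2|$. So each resulting pair of densities satisfies (\ref{eq:balance}). Sum the pairs with sufficiently small positive weights. Finally, add to $q_i$ a nonnegative continuous integrable function that is positive exactly outside $\pi_i(\Omega)$, and apply Lemma \ref{lem:balance}(b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
The derivatives of $\theta$ of orders $1,\dots,r+1$ vanish at $0$ and $1$, so the formulas join to a $C^r$ map. Since the arrays lie in $[0,1]$, $\|DT-I\|$ is at most $\varepsilon$ times a constant that depends only on $r$. Choose $\varepsilon$ to make this at most $\delta$. Then $(T(x)-T(x'))\cdot(x-x')>0$ for $x\neq x'$, which gives injectivity and weak sorting.

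Each $T_i$ increases strictly in $x_i$ and equals $x_i$ when $x_i\in\{0,n\}$. So $T$ maps each side onto itself and the interior into the interior. The image of the interior is open and relatively closed in the interior, so $T$ is onto. Finally, the cross effects are $\varepsilon\theta'(\xi)\theta'(\zeta)a_{ij}$ and $\varepsilon\theta'(\xi)\theta'(\zeta)b_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: a machine with two stacks.} Build a Turing machine $\mathcal T'$ that behaves as follows when it is placed in state \textsf{start} on an arbitrary tape. It writes two end markers and simulates $\mathcal T$ on the empty input between them. When it needs more space, it moves a marker outward and overwrites whatever it finds. If $\mathcal T$ halts, it writes $0$ on all visited cells, returns to its initial cell, and enters state \textsf{end}. Name its tape symbols $0,\dots,k-2$, and let $\#=k-1$ be a further digit that is never used.

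Store the two halves of the tape in a left and a right stack, with the cells nearest the head on top. Each step of $\mathcal T'$ becomes a bounded sequence of pops and pushes with no net change in the total length of the stacks. Add one instruction: in state \textsf{end}, push $0$ on the right stack and go to \textsf{start}. In the resulting deterministic machine, each state either pushes a given digit on a given stack, or pops a given stack and branches on the digit. A \emph{configuration} $(p;u,v)$ consists of a state and two finite words without $\#$. A run stops when no move applies. The machine has two properties.

\smallskip
\noindent(i) If $\mathcal T$ halts, then $(\mathsf{start};0^l,0^l)$ leads to $(\mathsf{start};0^l,0^{l+1})$ for large $l$.

\noindent(ii) If $\mathcal T$ does not halt, there is a constant $C$ such that the total length changes by at most $C$ along any run from any configuration.
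\smallskip

\noindent For (ii), note that a run that enters \textsf{start} never reaches \textsf{end} afterwards. The added instruction is therefore used at most once.

Call a state a \emph{column state} if it pops the right stack or pushes on the left stack, and a \emph{row state} otherwise. Replace each transition by a path through new states. The first arc of the path performs the operation. It is followed by two or three arcs that do nothing, their number chosen so that column and row states can alternate. Determinism, (i) and (ii) are preserved. Every arc now joins a column state $p$ and a row state $p'$, and no two arcs join the same pair. Whatever its direction, the arc relates the configurations
\begin{equation}\label{eq:arc}
(p;\,u,\,\alpha v)\quad\text{and}\quad(p';\,\beta u,\,v)\qquad\text{for all }u,v,
\end{equation}
where $\alpha$ and $\beta$ are fixed words of length at most one.

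\emph{Step 2: the matching.} For a word $w$ and $t\in[0,1]$, let $w\cdot t$ be the number whose base $k$ expansion is $w$ followed by that of $t$. Let $I(w)$ be the open interval $(w\cdot0,\,w\cdot1)$.

Give each column state its own column and each row state its own row. For each arc, joining $p$ and $p'$, insert an auxiliary row below row $p'$ and above all lower state rows. Likewise insert an auxiliary column to the left of column $p$ and to the right of all earlier state columns. Make the grid square by adding rows or columns along which the corresponding array is zero.

Going up a state column $p$, let $A$ start at $0$ and stay constant except in two cells for each arc at $p$. In the auxiliary row of the arc, $A$ moves from its current value to $\alpha\cdot0$. In row $p'$ it moves from $\alpha\cdot0$ to $\alpha\cdot1$. Along the auxiliary row, let $B$ stay constant except in column $p$, where it has the same initial and final values as $A$ has in that cell. Define $B$ along state rows and $A$ along auxiliary columns symmetrically, with $\beta$ in place of $\alpha$.

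Then $a_{ij}$ and $b_{ij}$ always have the same sign, and we obtain a grid matching $T$. It has two kinds of active cells. By (\ref{eq:glue}), the cell of an arc glues
\begin{equation}\label{eq:arcglue}
\Phi_p(s,\ \alpha\cdot t)\quad\text{to}\quad\Psi_{p'}(\beta\cdot s,\ t).
\end{equation}
Every other active cell is the only active cell in some auxiliary row or column. It glues a strip of a state lens, bounded at multiples of $1/k$, to a strip of that auxiliary lens.

\emph{Step 3: $\mathcal T$ halts.} Suppose that $T$ is optimal for a continuous $Q\in\C_+(P,N)$. Assign to $(p;u,v)$ the complementarity measure of the rectangle $I(u)\times I(v)$ in the lens of $p$. By (\ref{eq:arc}), (\ref{eq:arcglue}) and Lemma \ref{lem:balance}(a), this finite number is constant along runs. By (i), the rectangles $I(0^l)\times I(0^l)$ and $I(0^l)\times I(0^{l+1})$ in the lens of \textsf{start} have the same measure. The second lies in the first, and their difference contains a nonempty open set. This contradiction proves (a).

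\emph{Step 4: $\mathcal T$ does not halt.} Join two configurations when one moves to the other. By determinism, the runs from any two configurations in a connected component meet. By (ii), their lengths differ by at most $2C$. Hence every component is finite.

Assign to $(p;u,v)$ the \emph{box} $I(u\#)\times I(v\#)$ in the lens of $p$. The boxes in a state lens are disjoint. They cover almost all of it, because almost every number contains the digit $\#$. Each box is either contained in a given glued strip or disjoint from it. The gluing (\ref{eq:arcglue}) pairs the boxes in its two strips according to (\ref{eq:arc}). If each box is parametrized by $(s,t)\mapsto(u\#\cdot s,\ v\#\cdot t)$, the gluing is the identity in these parameters.

Take a component and a smooth $\chi\geq0$ with compact support in $(0,1)^2$. Push the measure $\chi\,ds\,dt$ forward to every box of the component. Whenever one of these boxes is glued into an auxiliary lens, push the measure there as well. This gives a measure on each of the two planes, and every gluing carries one to the other. Since the component is finite, their densities are smooth and compactly supported. They satisfy (\ref{eq:balance}): in active cells by change of variables, and elsewhere because both cross effects vanish.

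Let the component vary, and let $\chi$ run through a sequence whose positivity sets cover $(0,1)^2$. In each plane, take also countably many smooth bumps whose positivity sets exhaust the complement of the closure of the state lenses and the glued auxiliary strips. Each of these, paired with zero in the other plane, satisfies (\ref{eq:balance}). Sum all these pairs with positive weights so small that the sum converges in $L^1$ and uniformly with all derivatives. The resulting $q_1,q_2$ are smooth, are positive on dense sets, and satisfy (\ref{eq:balance}). Lemma \ref{lem:balance}(b) proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fo}]
The graph of a grid matching is defined by polynomial inequalities with rational coefficients, which can be computed from the arrays. The first-order theory of the real field is decidable (Tarski, 1951), so we can decide whether a grid matching satisfies a given sorting condition. Suppose that a computable list of sufficient conditions covered all rationalizable regular matchings. By Theorem \ref{thm:main}, we could then enumerate the Turing machines that do not halt, which is impossible. A necessary and sufficient condition would be such a list with one entry.
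\end{proof}

\begin{proof}[Proof of Remark \ref{rem:bounded}]
In Step 4, choose for each component a constant $\chi$ that gives density one on one of its boxes. Use density one outside the state lenses and the glued auxiliary strips. The charts have constant absolute Jacobian $\varepsilon$, the auxiliary gluings preserve area, and areas of boxes in a component differ by a factor of at most $k^{2C}$. So the densities lie between $k^{-2C}$ and $k^{2C}$ almost everywhere. On $\Omega$ they are $L^1$ limits of smooth pairs of the kind built in Step 4. The output functions then converge uniformly on $\Omega\times\Omega$, and optimality passes to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
Let $\Gamma$ be the product of the sets of observed levels of the $K+L$ attributes. Put $\sigma_{ij}=1$ on $P$, $-1$ on $N$, and $0$ otherwise, and let $Q_0=\sum\sigma_{ij}\arctan x_i\arctan y_j$. Every strictly $P,N$ modular function on $\Gamma$ extends to a bounded continuous member of $\C_+(P,N)$. Indeed, subtract a small multiple of $Q_0$, interpolate multilinearly on the cells of $\Gamma$, extend by clamping each coordinate to its observed range, and add the multiple of $Q_0$ back.

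By linear programming duality, $M$ is optimal if and only if there are $u,v$ with $u(x)+v(y)\ge Q(x,y)$ on observed types and equality on the support. By scaling, strictness may be imposed by requiring the signed cross differences between adjacent levels to be at least one. Rationalizability is thus a linear program on $\Gamma$, and $|\Gamma|\le n^{K+L}$.

Let $K=1$. Reverse the worker attributes that belong to $N$ and ignore those outside $P\cup N$. The requirement is then that each increment of $Q$ between adjacent firm levels be a strictly increasing real function of the remaining attributes. Such a function on the observed workers extends to all types. To see this, subtract a small multiple of the sum of the coordinates, take at each point the largest value at observed points below it (or the least observed value if there are none), and add the multiple back. So the program needs variables for observed types only.

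Now suppose that $M$ is optimal for $Q\in\C_+(P,N)$. Suppose that $M'$ has the same marginals and yields at least as much for all of $\C(P,N)$ and more for some $Q'\in\C(P,N)$. For small $\eta>0$, $Q-\eta Q'$ is strictly $P,N$ modular on $\Gamma$. Hence $M'$ yields more for $Q$, a contradiction.

Conversely, suppose that $M$ is not rationalizable. Let $M_l$ be the vertices of the polytope of matchings with its marginals. Apply Motzkin's theorem of the alternative to the sign conditions and the inequalities $\int Q\,d(M-M_l)\ge0$. It gives $\mu_l\geq0$ such that the functional $Q\mapsto\sum\mu_l\int Q\,d(M_l-M)$ is a nontrivial nonnegative combination of the signed cross differences, plus a combination of those required to vanish. This functional is nonnegative on $\C(P,N)$ and positive at $Q_0$. Hence $\sum\mu_l>0$, and the matching $\sum\mu_lM_l/\sum\mu_l$ shows that $M$ is dominated.
\end{proof}

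\begin{proof}[Proof of Lemma \ref{lem:forms}]
\emph{Step 1: derivations.} Suppose that a Boolean circuit recognizes a set of \emph{rules} $(u;u',u'')$. These are triples of bit strings of a fixed length, with $u>u',u''$ as binary numbers. The string $0$ is \emph{derivable}, and $u$ is derivable if some rule $(u;u',u'')$ has $u'$ and $u''$ derivable.

Given an exponential-time machine and an input, we can construct in polynomial time such a circuit and a string $u^*$ that is derivable exactly when the input is rejected. Let strings encode the assertions ``at time $t$, cell $i$ has content $\gamma$,'' where the content includes the state if the head is there. Include conjunctions of two such assertions about adjacent cells at the same time. Order the assertions by time, with conjunctions after single assertions. The true assertions at time zero follow from the string $0$. A conjunction follows from its parts. A later assertion follows from a conjunction and a single assertion about the three relevant cells at the previous time. The string $u^*$ asserts rejection at the final time.

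Consider five strings $z^1,\dots,z^5$ and two conditions on them:

\smallskip
\noindent$(-)$ $z^3=z^4=z^5$, and $(z^3;z^1,z^2)$ is a rule;

\noindent$(+)$ $z^i=z^j$ for some $i\le2<j$, and the other three strings are $0$.
\smallskip

\noindent Take a circuit of fan-in two for each condition. Let $z$ consist of the five strings and one bit for each gate. Let $c=(z_0,z)$, where $z_0$ is one more bit, and write $|\cdot|$ for the number of ones. Let $\kappa^\pm(z)$ count the gates of the corresponding circuit whose bits disagree with their inputs, plus one if the output bit is zero. The five strings satisfy $(\pm)$ exactly when $\kappa^\pm(z)=0$ for some gate bits.

Call a function of $c$ \emph{elementary} if it is increasing, vanishes at $0$, takes values in $\{0,\dots,12\}$, and depends on at most four bits. Write $\kappa^\pm=\sum_g\kappa_g$, where each indicator $\kappa_g$ depends on a list $z_{[g]}$ of at most three bits. Each of
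\[
p^\pm=|z|+\sum_g3\bigl(z_0\kappa_g+|z_{[g]}|\bigr),\qquad \rho_i=z_0+|z^i|,\qquad \rho=\rho_1+\dots+\rho_5
\]
is a sum of polynomially many elementary functions. Let $\Delta$ denote the increment as $z_0$ goes from $0$ to $1$. Then $\Delta p^\pm=3\kappa^\pm$ and $\Delta\rho_i=1$.

\emph{Step 2: a lattice in the plane.} Take points $o,v_0,\dots,v_5,w_1,\dots,w_5,v^-,v^+,\top$. Join the following pairs by increasing chains of new points.
\[
\begin{array}{c|cccc}
\text{ends}& o,\ v_0 & v_{i-1},\ w_i & o,\ v^- & o,\ v^+\\ \hline
\text{interior points}& C_0 & C_i & C^- & C^+\\
\text{total}& p^- & 2\rho_i & \rho & p^-+\rho+p^+
\end{array}
\]
Each chain has one step for each elementary summand of its total, and the step is \emph{labelled} by that summand. Let $J$ be the number of labelled steps. Add the relations $v_{i-1}<v_i<w_i<\top$ for $1\le i\le5$, and $v^-<v_5<v^+<\top$. The resulting order is the intersection of the two linear orders
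\begin{align*}
&o,\ C_0,v_0,\ (C_i,v_i,w_i)_{i=1,\dots,4},\ C_5,\ C^-,v^-,\ v_5,w_5,\ C^+,v^+,\ \top;\\
&o,\ C^+,\ C^-,v^-,\ C_0,v_0,v_1,\dots,v_5,\ v^+,\ (C_i,w_i)_{i=5,\dots,1},\ \top.
\end{align*}
The two ranks embed it in a grid $\{1,\dots,m\}^2$.

This order is a lattice. If the points above one of two given points form a chain, the two have a least upper bound. In every other incomparable pair, one point lies in $C^-\cup\{v^-\}$ and the other in $C_0\cup\{v_0,\dots,v_4\}$, and their least upper bound is $v_5$. Sending each grid point to the least upper bound of the lattice points below it gives an increasing retraction of the grid onto the lattice. So a function with increasing differences on the lattice extends to one on the grid.

\emph{Step 3: the forms.} Given $R$, put $F_v(c)=R(v,c)-R(v,0)$ and $G_i=F_{v_i}-F_{v_{i-1}}$. Choose one step $v<v'$ labelled $z_0$, and put $\lambda=(F_{v'}-F_v)(\one)$. Let $(\sigma_1,\dots,\sigma_5)=(1,1,-1,-1,-1)$, and define
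\[
h_i(u)=\sigma_i\bigl(\Delta G_i(z)-\lambda\bigr),\quad\text{where $z^i=u$ and all other bits of $z$ are $0$.}
\]
The \emph{errors} are the five numbers $h_i(0)$ and the numbers $(F_{v'}-F_v)(c)-\lambda\psi(c)$. In the latter, $v<v'$ is any step with label $\psi$, and the bits of $c$ on which $\psi$ does not depend are all $0$ or all $1$. Put $W=57J$. For each error $e$, list the two forms
\[
\pm(W+1)e-h_1(u^*).
\]
These are integer combinations, with polynomially bounded coefficients, of expressions $(F_{v'}-F_v)(c)$. Each such expression is a sum of four terms and vanishes on functions of $x$ alone. Hence the list can be written in polynomial time.

\emph{Step 4: $u^*$ is not derivable.} Let $h(u)=0$ for derivable $u$, and $h(u)=3^{-u}$ otherwise. Put $S(z)=\sum_i\sigma_ih(z^i)$. If $(u;u',u'')$ is a rule and $u$ is not derivable, one of the smaller strings $u',u''$ is not derivable. So $S\ge0$ under $(-)$. Also $S=0$ under $(+)$, and $|S|\le3$ always. Therefore $-3\kappa^-\le S\le3\kappa^+$.

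Define $R(v,\cdot)=F_v$ as follows. Set $F_o=0$, let $F$ grow by the label on each labelled step, and set $G_i=\rho_i+\sigma_iz_0h(z^i)$ and $F_\top=F_{v^+}+\sum_iF_{w_i}$. Then $G_i$ and
\[
F_{w_i}-F_{v_i}=\rho_i-\sigma_iz_0h(z^i),\qquad F_{v_5}-F_{v^-}=p^-+z_0S,\qquad F_{v^+}-F_{v_5}=p^+-z_0S
\]
are increasing, by the bounds on $S$ and because $0\le h\le1$. So are the increments to $\top$. Thus $R$ has increasing differences, and it extends to the grid. We have $\lambda=1$ and $h_i=h$. All errors vanish and $h_1(u^*)>0$, so the list is strictly solvable.

\emph{Step 5: $u^*$ is derivable.} Suppose that $R$ has strictly increasing differences and makes every form nonpositive. Let $\epsilon$ be the largest absolute error, so that $(W+1)\epsilon\le h_1(u^*)$.

On a step labelled $\psi$, every $c$ lies between two tested points with the same value of $\psi$. By monotonicity, $|F_{v'}-F_v-\lambda\psi|\le\epsilon$ everywhere. In particular, the increasing functions $G_i$ and $F_{w_i}-F_{v_i}$ have a sum within $J\epsilon$ of $2\lambda\rho_i$. Raising bits outside $(z_0,z^i)$ therefore increases $G_i$ by at most $2J\epsilon$. Hence
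\[
|\Delta G_i(z)-\lambda-\sigma_ih_i(z^i)|\le2J\epsilon\qquad\text{for all }z.
\]
The inequalities $\Delta(F_{v_5}-F_{v^-})\ge0$ and $\Delta(F_{v^+}-F_{v_5})\ge0$ now give
\[
-3\lambda\kappa^-(z)-12J\epsilon\ \le\ \sum_i\sigma_ih_i(z^i)\ \le\ 3\lambda\kappa^+(z)+12J\epsilon .
\]
Under $(+)$, the upper bound gives $h_i(u)\le h_j(u)+15J\epsilon$ for all $u$ and all $i\le2<j$. Put $\bar h=\max(h_1,h_2)$. Under $(-)$, the lower bound then gives, for every rule,
\[
3\bar h(u)\le \bar h(u')+\bar h(u'')+W\epsilon .
\]
Since $\bar h(0)\le\epsilon$, induction shows that $\bar h\le W\epsilon$ on all derivable strings. Thus $(W+1)\epsilon\le W\epsilon$, and $\epsilon=0$. On the step labelled $z_0$, the function $F_{v'}-F_v$ then does not depend on $z$. This contradicts strictness, so the list is unsolvable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:market}]
\emph{Step 1: the market.} A worker has type $(c,a,b)$, where $c\in\{0,1\}^d$ and $a,b$ are unit vectors, which I call \emph{tags}. Let $P$ pair $x_1$ with the coordinates of $c$ and $a$, and pair $x_2$ with those of $c$ and $b$. A \emph{new} tag is a unit vector not used before. A \emph{new} level is a nonintegral rational number in $(1,m+1)$ not used before. Fix two tags $a_0,b_0$.

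A term is horizontal if its two points differ in $x_1$, and vertical otherwise. For each form, with $k$ horizontal and $l$ vertical terms, take new tags $a^*,b^*$ and new levels $s_0,\dots,s_k$ and $t_0,\dots,t_l$. Create firms $(s_0,t_0)$ and $(s_k,t_l)$, and match the worker $E=(\one,a^*,b^*)$ with the first.

Let the $i$th horizontal term be $\tau_i=R(p',j,c)-R(p,j,c)$. Take a new tag $b_i$ and new levels $f,r,r'$ with $j<r'<r<j+1$. Create the firms
\[
(p,j),\ (p',j),\ (p',r'),\ (f,r'),\ (f,r),\ (p,r);\qquad (s_{i-1},r),\ (s_i,r').
\]
Create three workers:

\smallskip
\noindent $A=(c,a_0,b_i)$, matched with $(p,r)$;

\noindent $B=(c,\text{new tag},\text{new tag})$, matched with each of the first six firms;

\noindent $C=(\one,a^*,b_i)$, matched with $(s_i,r')$.
\smallskip

\noindent Treat the vertical terms symmetrically, exchanging $x_1$ with $x_2$, $a$ with $b$, and $s$ with $t$. After all forms are processed, match a worker $D=(\one,\text{new tag},\text{new tag})$ with every firm. Let $X$ be the set of firms, and let $M$ be uniform on the listed couples. The construction takes polynomial time.

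By duality, $M$ is optimal for $Q$ if and only if there is a function $u$ such that the partners of every worker $y$ maximize $U_y(x)=Q(x,y)-u(x)$ over $X$.

\emph{Step 2: if $M$ is rationalizable, the list is not unsolvable.} Take such $Q$ and $u$, and extend $u$ by zero. Then $R(x,c)=U_{(c,a_0,b_0)}(x)$ has strictly increasing differences. By the modularity conditions, changing $a$ changes $U$ by a function of $x_1$ only, and changing $b$ changes it by a function of $x_2$ only.

Consider the $i$th horizontal term. The function $U_B$ is constant on the first six firms, and $U_A-U_B$ is additively separable in $x_1$ and $x_2$. So the alternating sum of $U_A$ over those six firms is zero. Hence
\begin{align*}
\tau_i=U_A(p',j)-U_A(p,j)&=\bigl[U_A(p',r')-U_A(p,r)\bigr]+U_A(f,r)-U_A(f,r')\\
&\le U_C(f,r)-U_C(f,r').
\end{align*}
The inequality holds because $A$ is matched with $(p,r)$, and because $r>r'$ and $c\le\one$.

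Since $U_D$ is constant on $X$, there are functions $\alpha_a,\beta_b$ such that, on $X$, $U_{(\one,a,b)}(x)$ equals $\alpha_a(x_1)+\beta_b(x_2)$ plus a constant depending on $(a,b)$. Worker $C$ weakly prefers $(s_i,r')$ to $(s_{i-1},r)$, so
\[
\tau_i\le\beta_{b_i}(r)-\beta_{b_i}(r')\le\alpha_{a^*}(s_i)-\alpha_{a^*}(s_{i-1}).
\]
Sum these inequalities and their vertical counterparts. The form is at most $U_E(s_k,t_l)-U_E(s_0,t_0)\le0$. Thus $R$ makes every form nonpositive.

\emph{Step 3: if the list is strictly solvable, $M$ is rationalizable.} Let $R$ have increasing differences and make every form negative. Subtracting $R(x,\one)$, we may assume that $R(\cdot,\one)=0$. For each form, choose $\gamma>0$ so that its terms, each increased by $\gamma$, sum to zero. For small $\eta>0$, put
\[
R_\eta(x,c)=R(\lfloor x_1\rfloor,\lfloor x_2\rfloor,c)+\eta(x_1+x_2)(|c|-d),\qquad
U_{(c,a,b)}(x)=R_\eta(x,c)+\alpha_a(x_1)+\beta_b(x_2).
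\]
Here every $\alpha_a$ and $\beta_b$ equals a large negative number, with the following exceptions and their vertical counterparts:

\smallskip
\noindent(i) $\alpha_{a_0}=0$ at integer levels;

\noindent(ii) $\beta_{b_i}(r)=\tau_i+\gamma$ and $\beta_{b_i}(r')=0$;

\noindent(iii) $\alpha_{a^*}(s_i)=\sum_{1\le i'\le i}(\tau_{i'}+\gamma)$ for $0\le i\le k$;

\noindent(iv) the two functions of worker $B$ make $U_B=0$ on $\{p,p',f\}\times\{j,r,r'\}$;

\noindent(v) the two functions of worker $D$ are identically zero.
\smallskip

\noindent Choice (iv) is possible because $j,r,r'$ have the same integer part, so $R_\eta(\cdot,c)$ is additively separable on that set.

Each worker need only compare the firms at which no large negative number occurs. For $A$ these are $(p,r)$ and $(p',r')$, and the first is better by $\gamma+O(\eta)>0$. For $C$ they are $(s_{i-1},r)$ and $(s_i,r')$, which tie. For $E$ they are $(s_0,t_0)$ and $(s_k,t_l)$, which tie by the choice of $\gamma$. Workers $B$ and $D$ are indifferent among all the firms they compare. So the partners of every worker maximize $U$.

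Finally, on the grid of levels in use, define
\[
Q(x,y)=R_\eta(x,c)+\sum_a y_a\bigl(\alpha_a(x_1)+Hx_1\bigr)+\sum_b y_b\bigl(\beta_b(x_2)+Hx_2\bigr),
\]
where $y_a$ and $y_b$ are the binary coordinates of the tags. For large $H$ all the bracketed functions are strictly increasing, so $Q$ is strictly $P,\emptyset$ modular. On the observed workers, $Q=U+H(x_1+x_2)$, so $M$ is optimal. Extend $Q$ as in the proof of Lemma \ref{lem:finite}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Lemma \ref{lem:finite} gives membership in EXPTIME, and Lemmas \ref{lem:forms} and \ref{lem:market} give hardness. By the time hierarchy theorem, an EXPTIME-complete problem has no polynomial-time algorithm.
\end{proof}

\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

[1] Becker, G. S. A theory of marriage: Part I. \emph{Journal of Political Economy} \textbf{81(4)}, 813--846 (1973).

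[2] Bhaskar, U. and Kumar, G. Partial function extension with applications to learning and property testing. arXiv:1812.05821 (2018).

[3] Boerma, J., Ottolini, A., and Tsyvinski, A. Multidimensional sorting: comparative statics. arXiv:2512.10853 (2025).

[4] Chambers, C. P. and Echenique, F. Supermodularity and preferences. \emph{Journal of Economic Theory} \textbf{144(3)}, 1004--1014 (2009).

[5] Chiappori, P.-A., McCann, R., and Pass, B. Multidimensional matching. arXiv:1604.05771 (2016).

[6] Cook, S. A. An observation on time-storage trade off. \emph{Journal of Computer and System Sciences} \textbf{9(3)}, 308--316 (1974).

[7] Echenique, F., Lee, S., Shum, M., and Yenmez, M. B. The revealed preference theory of stable and extremal stable matchings. \emph{Econometrica} \textbf{81(1)}, 153--171 (2013).

[8] Galichon, A. and Salani\'e, B. Matching with trade-offs: revealed preferences over competing characteristics. CEPR Discussion Paper 7858 (2010).

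[9] Koiran, P., Cosnard, M., and Garzon, M. Computability with low-dimensional dynamical systems. \emph{Theoretical Computer Science} \textbf{132}, 113--128 (1994).

[10] Lindenlaub, I. Sorting multidimensional types: theory and application. \emph{Review of Economic Studies} \textbf{84(2)}, 718--789 (2017).

[11] Meyer, M. and Strulovici, B. The supermodular stochastic ordering. Working paper (2013).

[12] Moore, C. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} \textbf{64(20)}, 2354--2357 (1990).

[13] Papadimitriou, C. H. and Yannakakis, M. A note on succinct representations of graphs. \emph{Information and Control} \textbf{71(3)}, 181--185 (1986).

[14] Safak, V. Matching multidimensional types: theory and application. arXiv:2006.14243 (2020).

[15] Seshadhri, C. and Vondr\'ak, J. Is submodularity testable? \emph{Algorithmica} \textbf{69(1)}, 1--25 (2014).

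[16] Tarski, A. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press (1951).

[17] Villani, C. \emph{Optimal Transport: Old and New}. Springer (2009).

\endgroup
\end{document}
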